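# The Cost of Small Output Alphabets under Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosse, Saeidian and Oechtering showed that an optimal mechanism under $\varepsilon$-pointwise maximal leakage (PML) never needs more outputs than inputs. We study how far this cardinality bound can be improved when utility is mutual information. For every $\varepsilon>0$ other than $\log 2$ and every $N\ge6$, we construct a prior on $N$ symbols for which all $N$ outputs are needed. If a utility loss $\delta$ is tolerated, the dependence on $N$ disappears: for fixed $\varepsilon\ne\log2$, $\Theta(1/\delta)$ outputs are necessary and sufficient in the worst case over priors. For priors whose masses are at most $\delta^2$, the answer drops to $(1+o(1))\log(1/\delta)/\log\log(1/\delta)$, provided that $e^\varepsilon$ has irrationality exponent two. This condition holds for almost every $\varepsilon$ and for $\varepsilon=1$. The converse behind this result turns any mechanism with few outputs and utility close to $\varepsilon$ into a good rational approximation of $e^\varepsilon$. Finally, for uniform priors and fixed irrational $e^\varepsilon$, the least number of outputs of an exactly optimal mechanism is $(2+o(1))\log N/\log\log N$.

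## I. Introduction

A formal privacy guarantee restricts what a data release may reveal, and a system designer wants the most useful release that respects it. In the local model, each user randomizes a private value before sending it. The size of the output alphabet then determines how much the user has to transmit.

*Pointwise maximal leakage* (PML) [2] measures how much a single released symbol helps an adversary to guess any attribute of the secret. Grosse, Saeidian and Oechtering [1] studied mechanism design under PML for the sub-convex utilities of Kairouz, Oh and Viswanath [3]. Their first theorem is a cardinality bound: for a secret with $N$ values, $N$ outputs suffice. Their closed-form mechanisms and their linear program all build on it.

In this paper, we ask how much mutual information is lost with fewer outputs. For fixed $\varepsilon\neq\log 2$, the loss with $M$ outputs is of order $1/M$ for the worst prior. For sufficiently diffuse priors and almost every $\varepsilon$, it is $M^{-(1+o(1))M}$. In the second case the obstruction is arithmetic: it depends on how well $e^\varepsilon$ can be approximated by fractions.

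### A. Overview and Contributions

- **A bound independent of the input alphabet.** For every prior and every $\varepsilon>0$, restricting to $M$ outputs costs at most $2e^{\varepsilon-1}/(M+1)$ nats (Theorem 1).
- **A worst-case prior.** For $\varepsilon\ne\log2$, one family of priors shows that the order $1/M$ is optimal and that the cardinality bound of [1] is attained for every $N\ge6$ (Theorem 2).
- **An arithmetic converse.** For every prior, we bound the gap between $\varepsilon$ and the utility of $M$ outputs from below by the distance from $e^\varepsilon$ to fractions with denominator at most $M^{M/2}$, divided by $10e^\varepsilon M^2$ (Theorem 3).
- **Matching mechanisms for diffuse priors.** When $e^\varepsilon$ has irrationality exponent two and the prior masses are small enough, this converse gives the right number of outputs, including the leading constant (Theorem 4 and Corollary 2).
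- **Exact optimality for uniform priors.** For fixed irrational $e^\varepsilon$, the $N$ outputs of the mechanism in [1, Theorem 4] can be reduced to $(2+o(1))\log N/\log\log N$, and no further (Theorem 5).

### B. Other Related Works

Later work on PML mechanism design treats estimated priors [4] and worst-case utility [5]. A cardinality bound for the related $\alpha$-lift constraint appears in [6]. We know of no earlier quantitative tradeoff between output size and mutual information under PML. For local differential privacy, small output alphabets have been studied through block designs [7], [8]. The task there is distribution estimation, which requires the input distribution to be identifiable, whereas mutual information does not. General bounds for merging channel outputs decay like $M^{-2/(N-1)}$ [9], and so deteriorate as $N$ grows.

Our construction for diffuse priors is closest to work on binary linear systems. Håstad [10] and Alon and Vũ [11] used Hadamard matrices to obtain systems of order $M$ with solutions of size $M^{(1/2+o(1))M}$. The recent paper [12] shows that order $(2+o(1))\log m/\log\log m$ is necessary and sufficient for a nonsingular binary system $Cx=\mathbf 1$ to have a positive solution with prescribed denominator $m$. We use the same kinds of ingredients: Hadamard-type matrices, complementation and binary doubling. A privacy mechanism, however, needs nonnegative solutions on both sides of the matrix, with a prescribed common value that may be irrational.

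We also use the maximal-volume principle of Goreinov and Tyrtyshnikov [13], and mean-preserving rounding to a vertex as in balanced sampling [14].

### C. Outline of the Paper

Section II collects definitions. Section III states and reformulates the design problem. Section IV presents the results, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mathbf 1$ is the all-ones vector. All random variables take finitely many values. The secret $X$ has a prior $p=(p_1,\dots,p_N)$ with full support and largest mass $p_{\max}$. Throughout, $\varepsilon>0$ and
$$\alpha=e^{-\varepsilon},\qquad \beta=\min\{\alpha,1-\alpha\},\qquad \varphi(u)=-u\log u .$$
We have $\varphi(0)=\varphi(1)=0$ and $u(1-u)\le\varphi(u)\le 1/e$ on $[0,1]$, and $\varphi''\le-1$ on $(0,1)$. A number in $(0,1)$ is called *fractional*.

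### B. Pointwise Maximal Leakage

A mechanism $P_{Y|X}$ satisfies *$\varepsilon$-PML* if $P_{Y|X=x}(y)\le e^\varepsilon P_Y(y)$ for all $x$ and $y$ [2]. This implies $I(X;Y)\le\varepsilon$. Outputs of probability zero are not counted.

A utility is *sub-convex* if it has the form $\sum_y\mu(P_{Y|X=\cdot}(y))$ with $\mu$ convex and positively homogeneous. It is *permutation-symmetric* if $\mu$ is invariant under permutations of its arguments.

### C. Rational Approximation

For $Q\ge1$, define
$$d(Q)=\min\bigl\{|e^\varepsilon-a/q| : a,q\in\mathbb Z,\ 1\le q\le Q\bigr\}.$$
The number $e^\varepsilon$ has *irrationality exponent two* if for every $\gamma>0$ there is $c>0$ such that $|e^\varepsilon-a/q|\ge cq^{-2-\gamma}$ for all fractions $a/q$. This holds for almost every real number [15], for every irrational algebraic number [16], and for $e$ [17]. In that case
$$d(Q)=Q^{-2+o(1)}.\tag{1}$$
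The lower bound in (1) is immediate. For the upper bound, Dirichlet's theorem gives $q\le Q$ with $|e^\varepsilon-a/q|\le1/(qQ)$, and the hypothesis then forces $q^{1+\gamma}\ge cQ$.

## III. The Privacy-Utility Tradeoff with Few Outputs

### A. The Mechanism Design Problem

Let $I_M(p)$ be the largest value of $I(X;Y)$ over $\varepsilon$-PML mechanisms with at most $M$ outputs. Let $I^*(p)$ be the largest value with no restriction on the outputs. We study the loss
$$\Delta_M(p)=I^*(p)-I_M(p).$$
The cardinality bound [1, Theorem 1] says that $\Delta_N(p)=0$. For $\delta\ge0$, let $M_\delta(p)$ be the least $M$ with $\Delta_M(p)\le\delta$.

### B. Characterization of the Feasible Mechanisms

We work with the lift vectors of [1], rescaled to the unit cube.

**Definition 1.** A *plan* at level $\alpha$ for $p$ is a random vector $V\in[0,1]^N$ such that $\mathbb EV=\alpha\mathbf 1$ and $p\cdot V=\alpha$ always. Its *cost* is $\operatorname{cost}(V)=\mathbb E\sum_ip_i\varphi(V_i)$.

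**Lemma 1.** An $\varepsilon$-PML mechanism with at most $M$ outputs yields a plan with at most $M$ realizations, and conversely. Under this correspondence,
$$I(X;Y)=\varepsilon-e^\varepsilon\operatorname{cost}(V).\tag{2}$$

*Proof.* Given a mechanism, put $V_i=\alpha P_{Y|X=x_i}(Y)/P_Y(Y)$. Given a plan that takes the value $(u_{ij})_{i}$ with probability $\rho_j$, put $P_{Y|X=x_i}(y_j)=\rho_ju_{ij}/\alpha$. The plan conditions say that the rows sum to one, that $P_Y=\rho$, and that $\varepsilon$-PML holds. Finally, $I(X;Y)=\sum_{i,j}p_i\rho_j(u_{ij}/\alpha)\log(u_{ij}/\alpha)$, which equals (2). ∎

A vertex of the intersection of a cube with a hyperplane has at most one fractional coordinate. Writing $\alpha\mathbf 1$ as the mean of a random vertex of $\{u\in[0,1]^N:p\cdot u=\alpha\}$ therefore gives
$$\varepsilon-e^{\varepsilon-1}p_{\max}\le I^*(p)\le\varepsilon.\tag{3}$$

A plan *has $L$ groups* if there is a fixed partition of $[N]$ into $L$ sets such that every realization is constant on each set. The next lemma is the cardinality bound of [1] in the form we need.

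**Lemma 2.** If a plan has $L$ groups, then some plan of no larger cost uses at most $L$ of its realizations.

*Proof.* Let $u_1,u_2,\dots$ be the realizations. The condition $\sum_j\rho_ju_j=\alpha\mathbf 1$ consists of $L$ linear equations in $\rho\ge0$. Taking the inner product with $p$ shows that it implies $\sum_j\rho_j=1$. The cost is linear in $\rho$, so it is minimized at a vertex of this polytope. A vertex has at most $L$ positive coordinates. ∎

## IV. Limits on the Output Alphabet

### A. Arbitrary Priors

**Theorem 1.** For every $\varepsilon>0$, every prior $p$ and every $M\ge1$,
$$\Delta_M(p)\le\frac{2e^{\varepsilon-1}}{M+1}.$$

The proof is in Appendix A. The next theorem shows that neither this rate nor the exact bound of [1] can be improved when $\varepsilon\ne\log 2$.

**Theorem 2.** Let $\varepsilon\ne\log2$, $\sigma=\min\{\beta,1-2\beta\}$ and $n\ge4$. Consider the prior on $N=n+2$ symbols
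$$p=\Bigl(\beta-\frac\sigma n,\ \underbrace{\frac\sigma n,\dots,\frac\sigma n}_{n\text{ times}},\ 1-\beta-\sigma+\frac\sigma n\Bigr).\tag{4}$$

1. Every $\varepsilon$-PML mechanism attaining $I^*(p)$ has at least $N$ outputs.
2. If $M\le n/4$, then $\Delta_M(p)\ge e^\varepsilon\sigma^3/(240n)$.

The proof is in Appendix B. Taking $n=4M$ and combining the two theorems gives the worst-case tradeoff.

**Corollary 1.** For fixed $\varepsilon\neq\log2$, we have $\sup_p\Delta_M(p)=\Theta(1/M)$ as $M\to\infty$, and $\sup_pM_\delta(p)=\Theta(1/\delta)$ as $\delta\to0$. The suprema range over all finite priors.

**Example 1.** Let $\varepsilon\ge\log3$, so that $\sigma=\alpha$. An optimal mechanism for (4) has outputs $y_0,\dots,y_{n+1}$:

- The first symbol is sent to a uniformly random one of $y_1,\dots,y_n$.
- The $i$th light symbol is sent to $y_i$ with probability $1/n$, and to $y_0$ otherwise.
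- The last symbol is sent to $y_{n+1}$.

The first symbol is slightly too rare to be disclosed, and one light symbol provides exactly the cover it lacks. The light symbols have to share this role equally, because all of them are needed to protect one another at $y_0$.

**Remark 1.** The lower-bound argument also applies to $\chi^2$-information, whose cost function is $u(1-u)$ in place of $\varphi$. For that utility, the exception $\varepsilon=\log2$ is necessary. If $u$ is a feasible vector of least cost at $\alpha=1/2$, then $u$ and $\mathbf 1-u$, with equal probabilities, form an optimal plan.

### B. An Arithmetic Converse

By (3), a diffuse prior allows utility close to $\varepsilon$. The following theorem limits how close one can get with $M$ outputs.

**Theorem 3.** For every $\varepsilon>0$, every prior $p$ and every $M\ge1$,
$$\varepsilon-I_M(p)\ge\frac{d(M^{M/2})}{10\,e^{\varepsilon}M^2}.$$

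The proof is in Appendix C. A plan of small cost is close to a binary matrix, which suggests that $\alpha$ is close to a ratio of binary determinants. The difficulty is that the matrix may be very ill-conditioned and the probabilities may lie on many scales. We choose a submatrix for which the rounding error is amplified only by $O(M^2)$.

### C. Mechanisms for Diffuse Priors

The matching mechanisms come from a construction proved in Appendix D.

**Proposition 1.** Fix $\beta_0\in(0,1/2]$. There is a nondecreasing function $L(N)=(2+o(1))\log N/\log\log N$ with the following property. For every $N$ and every level in $[\beta_0,1-\beta_0]$, the uniform prior on $N$ symbols has a plan with at most $L(N)$ groups in which every realization has at most one fractional coordinate.

**Theorem 4.** Fix $\varepsilon>0$. There are integers $Q_M=M^{(1/2+o(1))M}$ such that, for all sufficiently large $M$ and every prior $p$,
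$$\varepsilon-I_M(p)\le\frac{2e^\varepsilon}{\beta}\,\varphi\bigl(d(Q_M)\bigr)+e^{\varepsilon-1}Mp_{\max}.$$

**Corollary 2.** Fix $\varepsilon>0$ such that $e^\varepsilon$ has irrationality exponent two. As $M\to\infty$, uniformly over priors with $p_{\max}\le M^{-2M}$,
$$\Delta_M(p)=M^{-(1+o(1))M}.$$
As $\delta\to0$, uniformly over priors with $p_{\max}\le\delta^2$,
$$M_\delta(p)=(1+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

Both results are proved in Appendix E. Some arithmetic assumption is needed in Corollary 2. If $e^\varepsilon$ is rational, Theorem 4 shows that a fixed number of outputs already gives loss $O(p_{\max})$.

### D. Exactly Optimal Mechanisms for Uniform Priors

**Theorem 5.** Fix $\varepsilon>0$ with $e^\varepsilon$ irrational, and let $p$ be uniform on $N$ symbols. As $N\to\infty$,
$$M_0(p)=(2+o(1))\frac{\log N}{\log\log N}.$$
Every mechanism attaining $I^*(p)$ is also optimal for all permutation-symmetric sub-convex utilities.

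The proof is in Appendix F. In this setting an optimal release fits in $(1+o(1))\log_2\log N$ bits, compared with $\log_2N$ bits for the mechanism of [1, Theorem 4].

## V. Conclusions

For $\varepsilon\neq\log2$, the cardinality bound of [1] is attained for every $N\ge6$, and the worst-case loss of mutual information with $M$ outputs has order $1/M$. For sufficiently diffuse priors, the loss is governed by rational approximation of $e^\varepsilon$, and it is $M^{-(1+o(1))M}$ for almost every $\varepsilon$. We have not determined the worst-case rate at $\varepsilon=\log2$, or the sharp dependence on $\varepsilon$ of the constants in Corollary 1.

## Appendix

Auxiliary symbols are local to each part of the Appendix.

### A. Proof of Theorem 1

We may assume $N>M$. Start with singleton groups and repeatedly merge the two lightest groups until $M$ remain. Each merge happens when there are at least $M+1$ groups. Hence every non-singleton group has mass at most $2/(M+1)$.

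Take an optimal plan. Within each non-singleton group, replace the coordinates by their $p$-weighted average. The result is a plan with $M$ groups.

Let $w$ be the vector of masses of the non-singleton groups. For each realization, let $\bar u$ be the vector of its values on these groups. Replace $\bar u$ by a random vertex, with mean $\bar u$, of
$$\{u: 0\le u\le\mathbf 1,\ w\cdot u=w\cdot\bar u\}.$$
This again gives a plan. The singleton coordinates have not changed, and at most one other group is fractional in each realization. The cost therefore exceeds the optimal cost by at most $2/(e(M+1))$. Lemma 2 and (2) finish the proof. ∎

### B. Proof of Theorem 2

If $\alpha<1/2$, put $W=V$ and $\psi=\varphi$. Otherwise put $W=\mathbf 1-V$ and $\psi(w)=\varphi(1-w)$. In both cases the plan conditions become $\mathbb EW=\beta\mathbf 1$ and $p\cdot W=\beta$, and the cost is $\mathbb E\sum_ip_i\psi(W_i)$. Moreover, $\psi(0)=\psi(1)=0$, $\psi''\le-1$ and $\psi(w)\ge w(1-w)$.

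*Step 1: Reduction to a polygon.* Let $a=\beta-\sigma/n$ and $h=1-a-\sigma$ be the first and last masses in (4). Then $3\sigma/4\le a\le\beta\le h$. Write $W=(w_0,w_1,\dots,w_n,w_{n+1})$ and set
$$y=aw_0,\qquad t=\frac1n\sum_{i=1}^nw_i,\qquad z=hw_{n+1}=\beta-y-\sigma t.$$
The feasible pairs $(y,t)$ are those with $0\le y\le a$, $0\le t\le1$ and $y+\sigma t\le\beta$. They form the convex hull of
$$O=(0,0),\quad A=(0,1),\quad B=(\beta-\sigma,1),\quad C=(a,1/n),\quad D=(a,0).$$

For each realization, fix a representation of $(y,t)$ as a convex combination of these five points, with weights $\pi_O,\dots,\pi_D$. Put $\pi=\pi_A+\pi_B$. Then $t=\pi+\pi_C/n$, so
$$\beta=\mathbb E\pi+\mathbb E\pi_C/n.\tag{5}$$
Also $\beta a=\mathbb Ey=(\beta-\sigma)\mathbb E\pi_B+a\,\mathbb E(\pi_C+\pi_D)$. Since $\mathbb E\pi_B\le\beta$ by (5),
$$\mathbb E(\pi_C+\pi_D)\ge\frac{\beta\sigma(1-1/n)}a\ge\frac\sigma2.\tag{6}$$

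*Step 2: A dual certificate.* Define
$$f(y)=a\psi(y/a),\qquad g(z)=h\psi(z/h)-\frac z\beta\,h\psi(\beta/h).$$
Both functions have second derivative at most $-1$, and $f(0)=f(a)=g(0)=g(\beta)=0$. In particular, $f\ge0$ on $[0,a]$ and $g(z)\ge z(\beta-z)/2$ on $[0,\beta]$. Put
$$\Gamma(y,t)=f(y)+g(z)-\lambda\Bigl(t-\frac y{an}\Bigr).$$
The factor multiplying $\lambda$ is positive at $A$ and $B$. We can therefore choose $\lambda\ge0$ so that $\min\{\Gamma(A),\Gamma(B)\}=0$. Direct substitution gives
$$\Gamma(O)=\Gamma(C)=0,\qquad \Gamma(D)\ge g(\sigma/n)\ge\frac{\sigma^2}{4n}.$$

Fix a realization. Let $(\tilde y,\tilde t)$ be one of the five points drawn with the weights above, and put $\tilde z=\beta-\tilde y-\sigma\tilde t$. Strong concavity of $f$ and $g$ gives
$$\Gamma(y,t)\ge\frac{\sigma^2\pi_D}{4n}+\frac{\operatorname{Var}\tilde y+\operatorname{Var}\tilde z}2.\tag{7}$$
We have $\operatorname{Var}\tilde y+\operatorname{Var}\tilde z\ge\frac12\sigma^2\operatorname{Var}\tilde t$. The variable $\tilde t$ equals $1$ with probability $\pi$ and is at most $1/n$ otherwise. Thus $\operatorname{Var}\tilde t\ge\pi(1-\pi)(1-1/n)^2\ge\pi(1-\pi)/2$, and
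$$\Gamma(y,t)\ge\frac{\sigma^2}8\Bigl(\pi(1-\pi)+\frac{\pi_D}n\Bigr).\tag{8}$$

The means of $y$, $t$ and $z$ are the same for every plan. Hence the cost of a plan is a constant plus
$$R=\mathbb E\,\Gamma(y,t)+\frac\sigma n\sum_{i=1}^n\mathbb E\,\psi(w_i)\ \ge0 .$$

*Step 3: Some plan has $R=0$.* Choose a point among $A,B$ at which $\Gamma$ vanishes, and let $r\in[0,1)$ be its value of $y/a$. Use this point, with $w_1=\dots=w_n=1$, with probability $\beta(1-1/n)/(1-r/n)$. Use $C$ with probability $\beta(1-r)/(1-r/n)$, setting one uniformly chosen $w_i$, $i\in[n]$, to one and the others to zero.

Both probabilities are at most $\beta<1/2$, so we can use $O$ with the remaining probability. Each of $w_0,\dots,w_n$ has mean $\beta$, and $p\cdot W=\beta$ gives the same for $w_{n+1}$. This plan has $R=0$. By (2), every plan therefore satisfies
$$I^*(p)-I(X;Y)=e^\varepsilon R.\tag{9}$$

*Step 4: Optimal mechanisms.* Suppose $R=0$. By (7), every realization lies at $O$, $A$, $B$ or $C$. Also $w_1,\dots,w_n$ are binary. None of them equals one at $O$, all do at $A$ and $B$, and exactly one does at $C$.

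By (6), the point $C$ has positive probability. Since $w_1,\dots,w_n$ have equal means, all $n$ possible realizations at $C$ occur. Their total probability is at most $\mathbb Ew_0=\beta$. By (5), the probability of $\{A,B\}$ lies in $(0,\beta]$. As $2\beta<1$, the point $O$ also occurs. There are thus at least $n+2$ realizations, which proves the first claim.

*Step 5: Mechanisms with $M\le n/4$ outputs.* Put $\gamma=8R/\sigma^2$. By (8) and the definition of $R$,
$$\mathbb E[\pi(1-\pi)]\le\gamma,\qquad \frac{\mathbb E\pi_D}n\le\gamma,\qquad \frac1n\sum_{i=1}^n\mathbb E[w_i(1-w_i)]\le\gamma.$$
Round $\pi$ and $w_i$ to nearest elements $J$ and $\bar w_i$ of $\{0,1\}$. Then $\mathbb E|\pi-J|\le2\gamma$ and $\sum_{i=1}^n\mathbb E|w_i-\bar w_i|\le2n\gamma$. From (5) and (6),
$$\beta-\mathbb EJ\ge\frac\sigma{2n}-3\gamma.\tag{10}$$

Call $i\in[n]$ *wrong* in a realization if $\bar w_i\ne J$. A wrong index has $|w_i-J|\ge1/2$. The number of wrong indices is therefore at most
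$$2\sum_{i=1}^n|w_i-J|=2n|t-J|\le2n|\pi-J|+2.$$
For each realization, mark two of its wrong indices, or all of them if there are fewer. At most $2M\le n/2$ indices are marked in total. Each realization has at most $2n|\pi-J|$ unmarked wrong indices, so
$$\sum_{i\text{ unmarked}}\mathbb E|w_i-J|\le2n\gamma+4n\gamma.$$
Some unmarked $i$ thus has $\mathbb E|w_i-J|\le12\gamma$. Since $\mathbb Ew_i=\beta$, this gives $\beta-\mathbb EJ\le12\gamma$. With (10) we obtain $\gamma\ge\sigma/(30n)$, that is, $R\ge\sigma^3/(240n)$. Equation (9) proves the second claim. ∎

### C. Proof of Theorem 3

Take a plan with at most $M$ realizations, given by the columns of $(u_{ij})$, with probabilities $\rho_j$. Round each $u_{ij}$ to a nearest $A_{ij}\in\{0,1\}$, and fix any $\delta>2\operatorname{cost}(V)$. Since $|u_{ij}-A_{ij}|\le2\varphi(u_{ij})$,
$$\sum_{i,j}p_i\rho_j|u_{ij}-A_{ij}|\le\delta.\tag{11}$$

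*Step 1: At most $M$ rows.* Regard $p\ge0$ as a variable subject to the equations $\sum_ip_iu_{ij}=\alpha$, of which there are at most $M$. Averaging them with weights $\rho_j$ shows that they imply $\sum_ip_i=1$. Minimize the left side of (11) at a vertex of this polytope, and delete the rows of zero mass. We may therefore assume that there are at most $M$ rows.

Put $B_{ij}=p_iA_{ij}\rho_j$. The plan conditions and (11) give
$$\alpha p=B\mathbf 1+r,\qquad \alpha\rho=B^{T}\mathbf 1+s,\qquad \|r\|_1,\|s\|_1\le\delta.\tag{12}$$

*Step 2: Choice of a submatrix.* Choose row and column sets $I,J$ of equal size $k\ge0$ that maximize $|\det B_{IJ}|\,\delta^{-k}$. The empty determinant is $1$, so the maximizing determinant is nonzero. Let $G$ have the shape of $B^T$, with $B_{IJ}^{-1}$ in the positions $J\times I$ and zeros elsewhere. By Cramer's rule and the Schur complement formula, each nonzero entry of

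- $G$ is, up to sign, a minor of $B$ of order $k-1$ divided by $\det B_{IJ}$;
- $GB$ or $BG$ is such a ratio with a minor of order $k$;
- $B-BGB$ is such a ratio with a minor of order $k+1$.

By maximality, these entries are bounded in absolute value by $1/\delta$, $1$ and $\delta$, respectively.

*Step 3: A rational approximation.* By (12),
$$\alpha^2\rho^TGp=\mathbf 1^TBGB\mathbf 1+s^TGB\mathbf 1+\mathbf 1^TBGr+s^TGr.$$
The first term is within $M^2\delta$ of $\mathbf 1^TB\mathbf 1$, which is within $\delta$ of $\alpha$. The other terms have absolute values at most $M\delta$, $M\delta$ and $\delta$. Hence
$$|\rho^TGp-e^\varepsilon|\le e^{2\varepsilon}(M^2+2M+2)\delta\le5e^{2\varepsilon}M^2\delta.$$

Since $B_{IJ}=\operatorname{diag}(p_I)A_{IJ}\operatorname{diag}(\rho_J)$, the probabilities cancel:
$$\rho^TGp=\mathbf 1^TA_{IJ}^{-1}\mathbf 1,$$
where the right side is zero if $k=0$. This is a fraction with denominator $|\det A_{IJ}|$, which is at most $M^{M/2}$ by Hadamard's inequality. Letting $\delta$ decrease to $2\operatorname{cost}(V)$ and using (2), we obtain
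$$d(M^{M/2})\le10e^\varepsilon M^2\bigl(\varepsilon-I(X;Y)\bigr).\qquad∎$$

### D. Proof of Proposition 1

Let $\alpha\in[\beta_0,1-\beta_0]$ be the level. We need group sizes summing to $N$, and random group values of mean $\alpha$ whose size-weighted sum is always $\alpha N$. Lemma 3 uses a few groups to produce a prescribed random multiple of a given unit. Lemma 4 transfers expected mass between three such units, and accounts for almost all of the groups.

Put $\kappa=\lceil3/\beta_0\rceil$. A *ladder of height $h\ge1$* consists of $\kappa$ coins of each value $1,2,\dots,2^h$. Its total value is $T_h=\kappa(2^{h+1}-1)$.

**Lemma 3.** Suppose that $\mathbb EZ=\alpha T_h$ and $|Z-\alpha T_h|\le2^h$. One can assign to each coin a random number in $[0,1]$ of mean $\alpha$ so that the value-weighted sum equals $Z$. At most one of these numbers is fractional, and it belongs to a coin of value one. None is fractional when $Z$ is an integer.

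*Proof.* Put $Z_0=Z$. For $j=0,\dots,h-1$, choose $k_j$ randomly from the two elements of $Z_j+2\mathbb Z$ that surround $\alpha\kappa$, with conditional mean $\alpha\kappa$. Set $Z_{j+1}=(Z_j-k_j)/2$, and finally $k_h=Z_h$. Then $k_1,\dots,k_h$ are integers and
$$Z-\alpha T_h=\sum_{j=0}^h2^j(k_j-\alpha\kappa).$$
Since $|k_j-\alpha\kappa|\le2$ for $j<h$, this identity gives $\mathbb Ek_h=\alpha\kappa$ and $|k_h-\alpha\kappa|\le3$. Hence every $k_j$ lies in $[0,\kappa]$. Assign to the coins of value $2^j$ a uniformly permuted vector in $[0,1]^\kappa$ with sum $k_j$ and at most one fractional entry. ∎

**Lemma 4.** Let $b\ge2$ be a power of two. Let $g,v\in\mathbb Z^3$ satisfy $v\ne0$ and $v\cdot g=0$. Let $\eta$ be a real multiple of $v$ with $\|\eta\|_\infty\le\beta_0/(9b)$. There is a list of at most $(2+1/b)\log_b\|v\|_\infty+9b$ integers $z_j$, with $\sum_jz_j=0$ and $|z_j|\le4b\|g\|_1$, together with a random index set $S$ and a random $\xi\in\mathbb Z^3$, such that
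$$\mathbb P(j\in S)=\alpha\ \text{ for all } j,\qquad\sum_{j\in S}z_j=\xi\cdot g,\qquad\|\xi\|_\infty<b,\qquad\mathbb E\xi=\eta.$$

*Proof.* Choose $n$ with $b^{n-1}\le\|v\|_\infty<b^n$. For $0\le t\le n$, obtain $a_t$ by rounding each coordinate of $b^{t-n}v$ toward zero. Then $a_0=0$ and $a_n=v$, and the digit vectors $d_t=a_{t+1}-ba_t$ satisfy $\|d_t\|_\infty<b$. Create *carry items* $0,\dots,n$ with values $a_t\cdot g$. Because $v\cdot g=0$, these values are bounded in absolute value by $\|g\|_1$, and the first and last are zero.

Let $\ell=4b-1$. Index the rows and columns of an $\ell\times\ell$ binary matrix $H$ by the nonzero vectors of $\mathbb F_2^{\log_2(4b)}$, with the inner products modulo two as entries. The matrix is symmetric, each row has $2b$ ones, and two distinct rows share $b$ ones. Thus
$$H^2=b(\mathrm{Id}+\mathbf 1\mathbf 1^T).\tag{13}$$

Split the carry items $0,\dots,n-1$ into $\lceil n/(\ell-1)\rceil$ blocks of size at most $\ell-1$. Add to each block one item that makes its sum zero, and pad it to size $\ell$ with zero-valued items. For a block with value vector $x$, add $\ell$ *mirror items* with value vector $-Hx$. These also sum to zero. All values are bounded in absolute value by $4b\|g\|_1$, and their total is zero. The number of items is
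$$2\ell\Bigl\lceil\frac n{\ell-1}\Bigr\rceil+1\le\Bigl(2+\frac1b\Bigr)n+8b-1\le\Bigl(2+\frac1b\Bigr)\log_b\|v\|_\infty+9b.$$

Suppose carry item $t<n$ is at position $i$ of a block $Q$. Define two kinds of sets:

- $R_k$ consists of mirror item $k$ of $Q$ and the items of $Q$ at positions $j$ with $H_{kj}=1$.
- $C_t$ consists of carry item $t+1$ and the mirror items $k$ of $Q$ with $H_{ik}=1$.

Write $\chi$ for indicator vectors. By (13),
$$\chi_{C_t}-\sum_kH_{ik}\chi_{R_k}+b\chi_Q=\chi_{\{t+1\}}-b\chi_{\{t\}}.\tag{14}$$
The sets $Q$, $R_k$, $\{0\}$ and $\{n\}$ have value sum zero, and we give them the label $0\in\mathbb Z^3$. By (14), the set $C_t$ has value sum $d_t\cdot g$, and we give it the label $d_t$. So every labeled set $F$, with label $\xi_F$, has value sum $\xi_F\cdot g$.

Multiply (14) by $b^{n-1-t}$ and sum over $t$. The right side telescopes to $\chi_{\{n\}}-b^n\chi_{\{0\}}$, and $\sum_tb^{n-1-t}d_t=v$. Moving everything to the left gives coefficients $\lambda_F$ with
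$$\sum_F\lambda_F\chi_F=0,\qquad\sum_F\lambda_F\xi_F=v,$$
$$\sum_F|\lambda_F|\le2(3b+1)b^{n-1}+1+b^n\le9b\|v\|_\infty.$$
Rescale the coefficients so that the second sum equals $\eta$. Then $\sum_F|\lambda_F|\le\beta_0$.

With probability $|\lambda_F|$, take $(S,\xi)=(F,\xi_F)$ if $\lambda_F>0$, and $(S,\xi)=(F^c,-\xi_F)$ if $\lambda_F<0$. Let $\lambda_+$ and $\lambda_-$ be the total probabilities of these two cases. Since $\sum_F\lambda_F\chi_F=0$, these outcomes cover every item with probability exactly $\lambda_-$. Finally, take the full set with probability $\alpha-\lambda_-$ and the empty set with probability $1-\alpha-\lambda_+$, both with $\xi=0$. This distribution has the four stated properties. ∎

*Proof of Proposition 1.* For bounded $N$, use singleton groups and the random vertex that gave (3). Assume now that $N$ is large in terms of $\beta_0$.

*Step 1: Parameters.* Let $b$ be the largest power of two not exceeding $\log N/(\log\log N)^2$. Put
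$$c=\lceil18b/\beta_0\rceil,\qquad K=\lceil(2+1/b)\log_b(2N)\rceil+18b=(2+o(1))\frac{\log N}{\log\log N}.$$
Let $h$ be least with $2^h\ge2c^2K$, put $W=T_h+c^2K$, and let $h'$ be least with $2^{h'}\ge2W$. Both $W$ and $T_{h'}$ are bounded by a power of $\log N$. We can therefore write
$$N=T_{h'}+WG+R$$
with integers $G\ge1$ and $0\le R<W$.

Write $\alpha W=k+\theta$ and $\theta G=g_2+\tau$, with integers $k,g_2$ and $\theta,\tau\in[0,1)$. Put
$$g_1=G-g_2,\qquad g=(g_1,g_2,1),\qquad\eta=\frac1c(-\theta,\,1-\theta,\,\tau).$$
Then $\eta\cdot g=0$ and $\|\eta\|_2\le\sqrt2/c$.

*Step 2: Two applications of Lemma 4.* The lattice $\{v\in\mathbb Z^3:v\cdot g=0\}$ has the basis $(1,0,-g_1)$, $(0,1,-g_2)$. Its covolume is thus $\|g\|_2\le\sqrt2G$. Lagrange–Gauss reduction gives a basis $v_1,v_2$ whose angle lies between $60^\circ$ and $120^\circ$. Consequently
$$\|v_1\|_2\|v_2\|_2\le\tfrac2{\sqrt3}\|g\|_2\le2N.$$
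Also $\eta=\eta_1+\eta_2$, where $\eta_i$ is a multiple of $v_i$ and $\|\eta_i\|_2\le\frac2{\sqrt3}\|\eta\|_2\le2/c\le\beta_0/(9b)$.

Apply Lemma 4 to $(v_1,\eta_1)$ and to $(v_2,\eta_2)$. Concatenate the lists, take the union of the random sets, and add the random vectors. Pad the list to length $K$ with zeros, each selected with probability $\alpha$. We obtain integers $z_1,\dots,z_K$ with sum zero and $|z_j|\le8bG\le cG$, and a random pair $(S,\xi)$ with
$$\mathbb P(j\in S)=\alpha,\qquad\sum_{j\in S}z_j=\xi\cdot g,\qquad\|\xi\|_\infty<2b,\qquad\mathbb E\xi=\eta.$$

*Step 3: The groups.* Use the following group sizes, omitting empty groups:

- $c^2G+cz_j$ for $j\in[K]$;
- $R$;
- the coin values of a ladder of height $h$, multiplied by $g_1$;
- the coin values of a second ladder of height $h$, multiplied by $g_2$;
- the coin values of a ladder of height $h'$.

These are nonnegative integers with sum $c^2KG+R+T_hG+T_{h'}=N$. Their number is $K+O(\log\log N)$.

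*Step 4: The plan.* Give group $j\in[K]$ the value one if $j\in S$, and zero otherwise. Give the group of size $R$ a Bernoulli value $J$ of mean $\alpha$. Set the targets of the three ladders to
$$\begin{aligned}
Z^{(1)}&=k-c^2|S|-c\xi_1,\\
Z^{(2)}&=k+1-c^2|S|-c\xi_2,\\
Z^{(3)}&=\alpha N-kG-g_2-RJ-c\xi_3.
\end{aligned}$$
We have $\mathbb E|S|=\alpha K$, $c\,\mathbb E\xi=(-\theta,1-\theta,\tau)$ and $kG+g_2+\tau=\alpha WG$. The three targets therefore have means $\alpha T_h$, $\alpha T_h$ and $\alpha T_{h'}$.

The first two targets are integers, and each ranges over an interval of length at most $c^2K+4bc\le2^h$. The third ranges over an interval of length at most $R+4bc\le2^{h'}$. So Lemma 3 applies to all three ladders.

Every group now has mean value $\alpha$. The only possible fractional value lies on one group of size one in the third ladder. The size-weighted sum is always
$$c^2G|S|+c\,\xi\cdot g+RJ+g_1Z^{(1)}+g_2Z^{(2)}+Z^{(3)}=\alpha N.$$
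This is the required plan. The bound on the number of groups depends only on $N$ and $\beta_0$, and we take $L$ to be its running maximum. ∎

### E. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Use Proposition 1 with $\beta_0=\beta/2$. Let $Q_M$ be the largest integer $Q$ with $L(\lceil(e^\varepsilon+1)Q\rceil)\le M$. Then $Q_M=M^{(1/2+o(1))M}$.

Let $a/q$ attain $d=d(Q_M)$, and put $\alpha'=q/a$. Since $d\to0$, for large $M$ we have
$$a\le(e^\varepsilon+1)Q_M,\qquad\alpha'\in[\beta_0,1-\beta_0],\qquad|\alpha-\alpha'|=\alpha\alpha'd\le d.$$
Proposition 1 gives a plan at level $\alpha'$, with at most $M$ groups, for the uniform prior on $a$ symbols. Its coordinates sum to the integer $q$ and at most one is fractional, so all are binary. By Lemma 2 we may assume that it has at most $M$ realizations.

Represent this plan as a random binary step function $F$ on $[0,1]$, using one interval for each group, of length equal to the group's mass. Then $\int F=\alpha'$ always, and $\mathbb EF=\alpha'$ pointwise. Define
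$$\tilde F=\frac\alpha{\alpha'}F\quad\text{if }\alpha'\ge\alpha,\qquad\qquad\tilde F=1-\frac{1-\alpha}{1-\alpha'}(1-F)\quad\text{otherwise}.$$
Now $\int\tilde F=\alpha$ and $\mathbb E\tilde F=\alpha$. All values of $\tilde F$ lie in $[0,1]$, within $x=2d/\beta$ of $\{0,1\}$. For large $M$ we have $x\le1/e$. Since $\varphi$ increases on $[0,1/e]$ and $\varphi(u)\le1-u$, it follows that $\varphi(\tilde F)\le\varphi(x)\le(2/\beta)\varphi(d)$.

Given $p$, partition $[0,1]$ into intervals of lengths $p_i$, and let $V_i$ be the average of $\tilde F$ on the $i$th interval. This is a plan for $p$ with at most $M$ realizations. All but at most $M-1$ of the intervals lie within a single step of $\tilde F$. Hence
$$\operatorname{cost}(V)\le\frac2\beta\varphi(d)+\frac{Mp_{\max}}e,$$
and (2) completes the proof. ∎

*Proof of Corollary 2.* Theorems 3 and 4, together with (1) and (3), give
$$M^{-(1+o(1))M}-e^{\varepsilon-1}p_{\max}\le\Delta_M(p)\le M^{-(1+o(1))M}+e^{\varepsilon-1}Mp_{\max},$$
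where the $o(1)$ terms do not depend on $p$. This proves the first claim.

For the second, fix $\gamma\in(0,1)$ and take $M=\lceil(1\pm\gamma)\log(1/\delta)/\log\log(1/\delta)\rceil$. Then $M^{-(1+o(1))M}=\delta^{1\pm\gamma+o(1)}$, while $Mp_{\max}=o(\delta)$. For small $\delta$, the loss is below $\delta$ with the plus sign and above $\delta$ with the minus sign. Since $\Delta_M(p)$ is nonincreasing in $M$, the claim follows. ∎

### F. Proof of Theorem 5

The vertices of $\{u\in[0,1]^N:\sum_iu_i=\alpha N\}$ are exactly its points with at most one fractional coordinate. They are permutations of one another. By homogeneity, a sub-convex utility equals $e^\varepsilon\mathbb E\mu(V)$. A plan supported on vertices is therefore optimal whenever $\mu$ is permutation-symmetric, as in [1, Theorem 4]. By strict concavity of $\varphi$, these plans are exactly the ones that maximize mutual information. This proves the last assertion. Proposition 1 and Lemma 2 give $M_0(p)\le L(N)$.

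For the converse, let the columns of the $N\times M$ matrix $(u_{ij})$ be the realizations of an optimal plan, with probability vector $\rho$. Every column is a vertex, so at most $M$ rows are not binary. Each row has inner product $\alpha$ with $\rho$, and the rows sum to $\alpha N\mathbf 1$.

Let $r_1,\dots,r_k$ be a maximal linearly independent family of binary rows. Suppose $\mathbf 1$ were in their span. Then $\mathbf 1=\sum_ic_ir_i$ with rational $c_i$, and taking inner products with $\rho$ would give $1=\alpha\sum_ic_i$. This contradicts the irrationality of $\alpha$.

We can therefore choose $k+1\le M$ columns such that the linear functional
$$F(x)=\det(r_1,\dots,r_k,x),$$
computed on those columns, satisfies $F(\mathbf 1)\ne0$. This value is an integer, so $|F(\mathbf 1)|\ge1$. The functional vanishes on every binary row. By Hadamard's inequality, its absolute value on any other row is at most $M^{M/2}$. Applying $F$ to the sum of the rows gives
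$$\alpha N\le M^{M/2+1}.$$
Hence $M\ge(2-o(1))\log N/\log\log N$. ∎
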